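# Is One Estimate Enough? A Short Proof of the Mode Law for Benchmark Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. (2026) explain the strength of random benchmark subsets through a law for the most likely error. In their Gaussian model with $M$ evaluated models, the mode of the mean absolute error exceeds the lower endpoint of its limiting distribution by the relative amount $C_0/\sqrt M+O(1/M)$, where $C_0\approx0.578$. We give a short, self-contained proof of this theorem. A change of coordinate turns the common part of the error into an exact square. One density estimate, valid on the whole real line, then both locates the mode and bounds the remainder. The estimate needs only Taylor's formula and Fourier inversion, and no Edgeworth expansion. The proof also shows that the mode is unique for large $M$ and that the remainder is uniform as the correlation tends to one.

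## 1 Introduction

A compressed benchmark scores models on a few items instead of all of them. Randomly chosen items usually work well, although an unlucky draw shifts the scores of all models together. Ling et al. (2026) quantify both effects and use them to motivate their method BestRand. Their Theorem 1 applies the finite-population central limit theorem, and their Theorem 3 rests on a least-squares variance decomposition. Their main mathematical result is Theorem 2, which determines the mode of the error distribution. We call it the *mode law*.

Their proof passes through eight statements, numbered E.1–E.8. It finds a singularity of the limiting density, smooths it by an approximate convolution, and appeals to a twice-differentiated local Edgeworth expansion for the remainder. It then argues separately that no higher peak lies elsewhere. We replace these steps with one inequality.

Appendix C reviews earlier work. This note makes two contributions:

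- **Proof.** We derive the full mode law, including the $O(1/M)$ remainder, from three short lemmas. Appendix A contains the entire argument and assumes no result of Ling et al.
- **Consequences.** The same argument gives uniqueness of the mode and a remainder $O(1/(\rho M))$ with an absolute constant, where $\rho$ is the correlation between models.

## 2 Theory: The Mode Law

This section states the theorem and the estimate behind it.

**Preliminaries.** A benchmark has $N$ items, on which $M$ models receive scores in $[0,1]$. Draw $k$ items uniformly without replacement. Let $E_m$ be the average score of model $m$ on these items minus its average on all items, and put
$$\mathrm{MAE}=\frac1M\sum_{m=1}^M|E_m|.$$
The vector $E$ has covariance $c(k)^2C$, where $C$ is the covariance matrix of the scores across items and $c(k)^2=(N-k)/[k(N-1)]$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and define
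$$h(u)=\int_0^\infty v^{-1/2}\varphi(u-v)\,dv=\int_{\mathbb R}\varphi(u-w^2)\,dw .$$

**Assumption 1.** The error vector has law $\mathcal N(0,c(k)^2C)$ with $C=\sigma^2[(1-\rho)I+\rho\mathbf 1\mathbf 1^\top]$. The parameters $c(k)>0$, $\sigma>0$ and $0<\rho<1$ stay fixed as $M\to\infty$.

This is exactly the setting in which Ling et al. prove the mode law. Appendix B.3 recalls how the Gaussian law arises from sampling.

### 2.1 Why does the mode lie just above the lower endpoint?

**Theorem 1 (Theorem 2 of Ling et al., 2026).** Under Assumption 1, as $M\to\infty$, the MAE has a limiting distribution with lower endpoint
$$y_0=\sqrt{2/\pi}\;c(k)\,\sigma\sqrt{1-\rho}.$$
For every finite $M$, $\Pr(\mathrm{MAE}<y_0)>0$. For all large $M$, the density of the MAE has a unique global maximizer $\hat y(M)$, and
$$\frac{\hat y(M)}{y_0}-1=\frac{C_0}{\sqrt M}+O\Big(\frac1M\Big),\qquad C_0=\sqrt{\frac\pi2-1}\;\arg\max_{u>0}h(u)\approx0.578 .$$
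In particular, $C_0$ does not depend on $c(k)$, $\sigma$ or $\rho$.

**Why the constant is universal.** Consider the rescaled error
$$U=\sqrt{\frac{M}{\pi/2-1}}\;\Big(\frac{\mathrm{MAE}}{y_0}-1\Big).\tag{1}$$
We will write it exactly as $U=\sqrt M\,W^2+S$. Here $W$ has a smooth, even density that does not depend on $M$, and $S$ is nearly standard normal given a small value of $W$. Bounded values of $U$ come from $|W|$ of order $M^{-1/4}$, and on that scale the density of $W$ is almost constant. A constant density produces the profile $\int\varphi(u-w^2)\,dw=h(u)$, whatever the parameters.

### 2.2 How to locate the mode with one estimate

**Proposition 2.** Under Assumption 1, for $M\ge9$, the variable $U$ has a $C^2$ density. A positive multiple $g_M$ of this density satisfies
$$\big|g_M^{(j)}(u)-h^{(j)}(u)\big|\le K\min\Big\{M^{-1/4},\ \sqrt{\frac{1+|u|}{M}}\Big\}\qquad(u\in\mathbb R,\ j=0,1,2),\tag{2}$$
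where $K$ depends only on $\rho$.

**Why this estimate is enough.** The function $h$ has a single, nondegenerate peak $u^*$. The first bound in (2) is uniform in $u$, so it forces every maximizer of $g_M$ close to $u^*$, where $g_M$ is strictly concave. The second bound gives $g_M'(u^*)=O(M^{-1/2})$. The mode of $U$ is therefore $u^*+O(M^{-1/2})$, which by (1) is the mode law.

## 3 Analysis

**(1) Which steps of the earlier proof are no longer needed?**

- *The singular limiting density.* The variable $W$ has a smooth density, so there is no singularity to expand and no two-branch inverse to track.
- *The conditional central limit theorem and the Edgeworth expansion.* We compare two $M$-th powers directly, using $|A^M-B^M|\le M|A-B|\max(|A|,|B|)^{M-1}$.
- *The separate corrections to the mean, variance and mixing weight.* In the coordinate $W$, the conditional mean is exactly quadratic. One bound for even functions covers the other two.
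- *The separate localization of the peak.* Estimate (2) holds for every $u$.

Ling et al. only outline the integration of the Edgeworth remainder and the exclusion of distant peaks. Proposition 2 gives a complete replacement for both steps.

**(2) How does the remainder depend on the correlation?**

Ling et al. claim no uniformity as $\rho\to0$ or $\rho\to1$. In our proof, $\rho$ enters only through the density of $W$. Following it there gives an absolute constant $K$ with
$$\Big|\frac{\hat y(M)}{y_0}-1-\frac{C_0}{\sqrt M}\Big|\le\frac{K}{\rho M}\qquad\text{whenever }M\ge K/\rho^2 .\tag{3}$$
The details are in Appendix B.2.

**(3) What does the theorem leave open?**

Like the original, Theorem 1 concerns the Gaussian model. It is not a joint limit theorem in $N$ and $M$. It also identifies only the highest peak and does not assert that the density is unimodal.

## 4 Conclusion

In a suitable coordinate, the rescaled error is an exact square plus nearly Gaussian noise. One weighted bound on the noise then controls the error density everywhere, and the mode law follows by calculus.

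**AI use statement.** This note was written by an AI system.

**Reproducibility statement.** No experiments are used. Appendix A proves the results of Section 2, and Appendix B.1 evaluates $C_0$.

## A Full Proofs and Derivations

### A.1 Notation and basic conventions

Put $\varepsilon=M^{-1/2}$, $\mu=\sqrt{2/\pi}$ and $\tau=\sqrt{1-\mu^2}>1/2$, so that $\tau/\mu=\sqrt{\pi/2-1}$. The letters $K$ and $\kappa$ denote positive constants that depend at most on $\rho$ and may change between occurrences.

Let $Z,Z_1,Z_2,\dots$ be standard normal and $X\sim\mathcal N(0,a^2)$ with $a^2=\rho/(1-\rho)$, all independent. Comparing covariances, we may take $E_m=(y_0/\mu)(X+Z_m)$. The function $r(x)=\mathbb E|x+Z|$ is even, with $r(0)=\mu$, $r'=2\Phi-1$ and $r''=2\varphi$. Definition (1) becomes
$$U=\frac{r(X)-\mu}{\tau\varepsilon}+S_X,\qquad S_x=\frac\varepsilon\tau\sum_{m=1}^M\big(|x+Z_m|-r(x)\big).\tag{4}$$
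The variance of $S_x$ is $V(x)=(1+x^2-r(x)^2)/\tau^2$. This function is smooth and even, with $V(0)=1$. It is at most $\tau^{-2}$, because $\big||x+Z|-|x|\big|\le|Z|$.

### A.2 Basic lemmas

**Lemma A.1 (the square-root coordinate).** There is an odd, increasing, smooth diffeomorphism $\psi$ of $\mathbb R$ with $r-\mu=\tau\psi^2$. The density $\omega$ of $W=\psi(X)$ is smooth, even, positive and bounded.

**Proof.** The function
$$\psi(x)=x\Big(\frac2\tau\int_0^1(1-t)\varphi(tx)\,dt\Big)^{1/2}$$
is smooth and odd, and Taylor's formula gives $r-\mu=\tau\psi^2$. We have $\psi'(0)>0$, and $\psi'=r'/(2\tau\psi)>0$ away from $0$. As $|x|\to\infty$, we have $r(x)\sim|x|$ and $|r'(x)|\to1$. Hence $\psi$ is onto, and $1/\psi'=O(|\psi|)=O(\sqrt{|x|})$ at infinity. The claims about $\omega$ follow from $\omega(\psi(x))=\varphi(x/a)/(a\psi'(x))$. ∎

**Lemma A.2 (the noise).** For $M\ge9$ and every $x$, the variable $S_x$ has a $C^2$ density $p_x$. With an absolute constant $K$,
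$$\big|p_x^{(j)}(s)-\varphi^{(j)}(s)\big|\le K\big(\varepsilon+|V(x)-1|\big)e^{-|s|}\qquad(s\in\mathbb R,\ j=0,1,2).$$

**Proof.** By symmetry, assume $x\ge0$. All constants in this proof are absolute. Put $d=|V(x)-1|$ and $\eta=(|x+Z|-r(x))/\tau$. For $\zeta=\lambda+it$ with $|\lambda|\le1$, let
$$A(\zeta)=\mathbb Ee^{\zeta\eta},\qquad B(\zeta)=\mathbb Ee^{\zeta Z}=e^{\zeta^2/2}.$$

*First, compare the transforms.* We have $\mathbb E\eta=0$, $\mathbb E\eta^2=V(x)$ and $|\eta|\le2(|Z|+1)$. The Taylor bound $|e^b-1-b-b^2/2|\le|b|^3e^{|\operatorname{Re}b|}$ therefore gives
$$|A(\zeta)-B(\zeta)|\le K\big(d|\zeta|^2+|\zeta|^3\big),\qquad A(\lambda)\le1+K\lambda^2.\tag{5}$$

*Second, show that both decay:*
$$\max\big(|A(\zeta)|,|B(\zeta)|\big)\le e^{K\lambda^2}(1+\kappa t^2)^{-1/2}.\tag{6}$$
For $B$, this follows from $e^{t^2}\ge1+t^2$. For $A$, write $|A(\zeta)|=A(\lambda)\,|\hat q(t/\tau)|$. Here $\hat q$ is the characteristic function of the law of $|x+Z|$ tilted by $e^{\lambda y/\tau}$, which has density
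$$q(y)\ \propto\ \varphi(y-x-\lambda/\tau)\cdot(1+e^{-2xy})\mathbf 1_{\{y>0\}} .$$
Since $|\lambda/\tau|\le2$, the right side has integral between $\Phi(-2)$ and $2$. Each of its two factors has supremum and total variation at most $4$. Thus $q$ has total variation at most an absolute constant $K_1$, and $q\ge\kappa_1:=\varphi(3)/2$ on $[x,x+1]$. Integrating by parts, or splitting off $\kappa_1\mathbf 1_{[x,x+1]}$, gives respectively
$$|\hat q(t)|\le\frac{K_1}{|t|},\qquad|\hat q(t)|\le1-\kappa_1+\kappa_1\Big|\frac{\sin(t/2)}{t/2}\Big| .$$
Use the first bound for $|t|\ge2K_1$. On the remaining interval, the second is at most $1-\kappa t^2$. Together they give $|\hat q(t)|\le(1+\kappa t^2)^{-1/2}$, and (6) follows.

*Third, take powers and invert.* Let $z=\pm1+it$. Apply (5) and (6) at $\zeta=\varepsilon z$, together with $|A^M-B^M|\le M|A-B|\max(|A|,|B|)^{M-1}$:
$$\big|A(\varepsilon z)^M-e^{z^2/2}\big|\le K(\varepsilon+d)|z|^3\Big(1+\frac{\kappa t^2}M\Big)^{-(M-1)/2}\le K(\varepsilon+d)|z|^{-5}.$$
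The last step uses Bernoulli's inequality, which gives $(1+\kappa t^2/M)^{(M-1)/8}\ge1+\kappa t^2/9$ for $M\ge9$.

As a function of $t$, $A(\varepsilon z)^M$ is the Fourier transform of the measure $e^{\pm s}\Pr(S_x\in ds)$. Fourier inversion therefore gives a $C^2$ density $p_x$, and for either sign,
$$p_x^{(j)}(s)-\varphi^{(j)}(s)=\frac1{2\pi}\int_{\mathbb R}(-z)^je^{-zs}\big(A(\varepsilon z)^M-e^{z^2/2}\big)\,dt .$$
Choose the sign for which $|e^{-zs}|=e^{-|s|}$. The lemma follows, since $|z|^{j-5}$ is integrable in $t$. ∎

**Lemma A.3 (the profile).** The function $h$ tends to $0$ at $\pm\infty$ and has a unique maximizer $u^*$. Moreover, $u^*>0$ and $h''(u^*)<0$.

**Proof.** Splitting the integral at $v=|u|/2$ gives $0<h(u)\le\sqrt{2|u|}\,\varphi(u/2)+\sqrt{2/|u|}$. So $h$ vanishes at infinity and attains its maximum.

The rest follows the argument of Ling et al. With $\varphi$ and its derivatives evaluated at $u-w^2$, we have $\partial_w(w\varphi)=-2\varphi''-2u\varphi'-\varphi$. Integrating over $w$ gives
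$$h''+uh'+\tfrac12h=0 .$$
Thus $h''<0$ at every critical point. Two critical points would enclose a local minimum, so there is only one. It is positive because $h'(u)=\int\varphi'(u-w^2)\,dw>0$ for $u\le0$. ∎

### A.3 Proof of Proposition 2

Write $x(w)=\psi^{-1}(w)$. By (4) and Lemma A.1, $U=W^2/\varepsilon+S_{x(W)}$. Let $g_M$ be the density of $U$ divided by $\omega(0)\sqrt\varepsilon$. Conditioning on $W$, and rescaling the integral that defines $h$, gives
$$g_M(u)=\int_{\mathbb R}\frac{\omega(w)}{\omega(0)}\,p_{x(w)}\Big(u-\frac{w^2}\varepsilon\Big)\frac{dw}{\sqrt\varepsilon},\qquad h(u)=\int_{\mathbb R}\varphi\Big(u-\frac{w^2}\varepsilon\Big)\frac{dw}{\sqrt\varepsilon}.$$
Lemma A.2 gives $|p_x^{(j)}(s)|\le Ke^{-|s|}$, so we may differentiate twice under the integral.

The functions $\omega(w)/\omega(0)$ and $V(x(w))$ are smooth, even and bounded, and both equal $1$ at $w=0$. Hence
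$$\Big|\frac{\omega(w)}{\omega(0)}-1\Big|+\big|V(x(w))-1\big|\le K\min(w^2,|w|).\tag{7}$$
Subtract the two integrals, apply (7) and Lemma A.2, and substitute $w^2=\varepsilon v$:
$$\begin{aligned}\big|g_M^{(j)}(u)-h^{(j)}(u)\big|&\le K\int_{\mathbb R}\big(\varepsilon+\min(w^2,|w|)\big)e^{-|u-w^2/\varepsilon|}\frac{dw}{\sqrt\varepsilon}\\&=K\int_0^\infty\Big(\frac\varepsilon{\sqrt v}+\min\big(\varepsilon\sqrt v,\sqrt\varepsilon\big)\Big)e^{-|u-v|}\,dv\\&\le K\min\big(\varepsilon\sqrt{1+|u|},\ \sqrt\varepsilon\big).\end{aligned}$$
The last line uses $\int_0^\infty v^{-1/2}e^{-|u-v|}dv\le4$ and $\sqrt v\le\sqrt{|u|}+\sqrt{|u-v|}$. This is (2). ∎

### A.4 Assembling the main result

**Proof of Theorem 1.** Conditionally on $X$, the law of large numbers gives
$$\mathrm{MAE}\to y_0\,r(X)/\mu=y_0(1+\tau W^2/\mu)\quad\text{almost surely}.$$
Since $\omega>0$, the limit has support $[y_0,\infty)$. For finite $M$, the vector $E$ has a positive density near the origin, so $\Pr(\mathrm{MAE}<y_0)>0$.

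By Lemma A.3, choose $b>0$ and a bounded open interval $J\ni u^*$ on which $h''\le-2b$. The same lemma gives $\sup_{\mathbb R\setminus J}h<h(u^*)$. By (2), $g_M\to h$ and $g_M''\to h''$ uniformly on $\mathbb R$. For large $M$, therefore,
$$\sup_{\mathbb R\setminus J}g_M<g_M(u^*)\qquad\text{and}\qquad g_M''\le-b\ \text{ on }J .$$
So $g_M$ has a unique global maximizer $\hat u$, which lies in $J$. Since $g_M'(\hat u)=h'(u^*)=0$, estimate (2) gives
$$b\,|\hat u-u^*|\le|g_M'(u^*)|=|g_M'(u^*)-h'(u^*)|\le K/\sqrt M .$$
Finally, (1) yields
$$\frac{\hat y(M)}{y_0}-1=\sqrt{\frac{\pi/2-1}{M}}\;\hat u=\frac{C_0}{\sqrt M}+O\Big(\frac1M\Big).\qquad∎$$

## B Additional Analysis

Appendix A does not use anything in this section.

### B.1 The numerical value of the constant

Let $I_n=\int_0^\infty v^{n-1/2}e^{-v^2/2}dv$, so that $I_{n+2}=(n+\frac12)I_n$. Expand $e^{uv}$ in
$$h'(u)=\varphi(u)\int_0^\infty v^{-1/2}(v-u)e^{uv-v^2/2}\,dv .$$
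This shows that $u^*$ solves
$$\sum_{n\ge1}\frac{I_{n-1}}{I_0}\frac{u^n}{n!}=\frac{2I_1}{I_0}=\frac{2\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)} .$$
The left side increases for $u>0$. To three decimals, it is $0.955$ at $u=0.7645$ and $0.957$ at $u=0.7655$, while the right side is $0.956$. Hence $0.5775<C_0<0.5784$.

### B.2 Uniformity in the correlation

The functions $x(\cdot)$ and $V$ do not depend on $\rho$. The only constant that does is the one in (7), through
$$\frac{\omega(w)}{\omega(0)}=e^{-x(w)^2/(2a^2)}\,\frac{x'(w)}{x'(0)} .$$
For $|w|\ge1$, the proof of Lemma A.1 gives $x'(w)=O(|w|)$. For $|w|\le1$, use $x(w)=O(|w|)$, $x'(w)/x'(0)=1+O(w^2)$ and $1-e^{-t}\le\min(t,\sqrt t)$. Since $a^2\ge\rho$, the left side of (7) is at most $K\min(w^2/\rho,\,|w|/\sqrt\rho)$ with $K$ absolute.

The final bound of Appendix A.3 therefore holds with an absolute constant when $\varepsilon$ is replaced by $\varepsilon/\rho$. Appendix A.4 applies once $\varepsilon/\rho$ is below an absolute threshold, and it gives $|\hat u-u^*|\le K\varepsilon/\rho$. This proves (3).

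### B.3 Where the Gaussian model comes from

The Gaussian approximation in Theorem 1 of Ling et al. follows from the coupling of Hájek (1960). Order the centered score vectors $z_1,\dots,z_N\in[-1,1]^M$ uniformly at random, and let $T_j$ be the sum of the first $j$. Then $E=T_k/k$. Exchangeability and $T_N=0$ give $\operatorname{Cov}(T_j)=j(N-j)C/(N-1)$, so $\operatorname{Cov}(E)=c(k)^2C$.

Fix $M$, and suppose that $n=k(N-k)/N\to\infty$ and $C\to\Sigma$. Take $L\sim\mathrm{Bin}(N,k/N)$ independent of the ordering. Then $T_L$ has the law of $\sum_s(\xi_s-k/N)z_s$, with independent $\xi_s\sim\mathrm{Bernoulli}(k/N)$. These summands are bounded and have total covariance $nC$, so Lindeberg's theorem gives $T_L/\sqrt n\Rightarrow\mathcal N(0,\Sigma)$. Moreover,
$$\mathbb E\|T_L-T_k\|^2\le\operatorname{tr}(C)\,\mathbb E|L-k|\le M\sqrt n=o(n).$$
Since $k\,c(k)\sim\sqrt n$, we obtain $E/c(k)\Rightarrow\mathcal N(0,\Sigma)$. The tail bound in their Theorem 1 then follows from $\mathrm{MAE}\ge|M^{-1}\sum_mE_m|$.

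## C Related Work

### C.1 The mode law

The closest work is Ling et al. (2026), which contains the only earlier proof that we know. The theorem, the profile $h$, the conditioning on a common factor, and the differential equation in Lemma A.3 are theirs.

### C.2 Modes of sums and of Gaussian norms

Haldane (1942) and Hall (1980) locate the mode of a sum of independent, identically distributed variables. Here that corresponds to the excluded case $\rho=0$. The MAE is also a norm of a Gaussian vector. Such norms have log-concave distribution functions, but Hoffmann-Jørgensen, Shepp and Dudley (1979) give infinite-dimensional examples whose densities have infinitely many local maxima. Log-concavity of the distribution function alone therefore does not exclude competing peaks.

### C.3 Local limit theorems

The techniques in Lemma A.2 are classical. Fourier inversion along a shifted line is used by Richter (1957); see Bobkov, Chistyakov and Götze (2022). Bounds on a characteristic function in terms of the shape of its density appear in Statulevičius (1965) and Ushakov (1981). Bobkov and Götze (2024) use such bounds in quantitative local limit theorems. The substitution in Lemma A.1 is the one-dimensional Morse lemma, familiar from Laplace's method.

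## D Novelty and Contribution

What is new is the combination of these standard tools into the global estimate (2), the resulting short proof of the mode law with uniqueness of the mode, and the uniform remainder (3).
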